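# A Dichotomy for First-Order Probabilistic Neurosymbolic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic neurosymbolic models are trained on the gradient of a weighted model count, which is NP-hard to approximate for arbitrary formulas. In applications, however, the formula is usually the grounding of a fixed logic program or first-order constraint. For every positive Datalog program and every guarded universal sentence, we prove that the gradient either has a polynomial-time randomized approximation or is #BIS-hard, meaning at least as hard as approximately counting independent sets in bipartite graphs. A single criterion describes the tractable side. It is decidable for sentences, includes cases where exact inference is #P-hard, and excludes every program whose recursion cannot be eliminated. Lastly, we show that the guards cannot be dropped: for unrestricted universal sentences, tractability is undecidable unless RP = NP.

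## 1. Introduction

In probabilistic neurosymbolic learning, a neural network assigns probabilities to facts, and training maximizes the probability that these facts satisfy some logical knowledge (Manhaeve et al., 2018; Xu et al., 2018; Huang et al., 2021). Each training step needs the gradient of a weighted model count. Maene et al. (2024) showed that this gradient is NP-hard to approximate. They also gave an estimator, WeightME, which has guarantees but calls a SAT solver.

Their results concern arbitrary propositional formulas, and they left the first-order case open. A practitioner has one program or one set of constraints, and wants to know whether *this* knowledge can be trained with guarantees as the inputs grow. The dichotomies for exact inference (Dalvi & Suciu, 2012; Amarilli & Ceylan, 2022) do not tell, because training only needs approximations. We answer the question for positive Datalog programs and guarded universal constraints of every arity.

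Section 3 states the dichotomy. In Section 4, we define *liftable* theories and give them a polynomial-time unbiased gradient estimator that needs no SAT solver. Section 5 contains the main contribution: *everything else is #BIS-hard*.

Finally, Section 6 turns to universal sentences without guards. Under standard assumptions, tractability is undecidable for these, and some are neither tractable nor NP-hard.

## 2. First-Order Weighted Model Counting

Fix finitely many predicates and constants, and an infinite supply of *objects*. An *atom* $t$ is a predicate applied to objects and constants. Its *support* $s(t)$ is the set of objects in it, and $t$ is *global* if $s(t)=\emptyset$. A *world* is a finite set of atoms, read as the true ones. We write $A|D$ for the atoms of $A$ whose support is contained in $D$.

**Definition 2.1 (Weighted Model Count).** An *instance* consists of $n$ objects and a rational weight $w(t)\in[0,1]$, written in binary, for each atom over these objects and the constants. For a property $\phi$ of worlds,
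$$\mathrm{WMC}(\phi;w)=\sum_{A\models\phi}\Pr(A),\qquad \Pr(A)=\prod_{t\in A}w(t)\prod_{t\notin A}(1-w(t)).$$

The weights are the outputs of the network. An atom of weight 0 or 1 is *pinned*. Throughout, $\phi$ is fixed and the instance is the input. We consider two kinds of knowledge, both without equality or function symbols.

**Programs.** A *program* $Q$ is a negation-free Datalog program with a ground query, and $A\models Q$ if the query is derivable from $A$. A *homomorphism* $A\to B$ is a substitution for the objects of $A$ that sends its atoms into $B$. If $A\models Q$ and $A\to B$, then $B\models Q$. The non-recursive programs are, up to equivalence, the *unions of conjunctive queries* (UCQs).

**Constraints.** A *guarded sentence* is a conjunction of universally quantified rules
$$b_1\wedge\dots\wedge b_p\;\rightarrow\; h_1\vee\dots\vee h_q\qquad(p,q\ge0)$$
in which the variables of each $h_j$, if any, occur together in some $b_i$. This is guarded negation in the sense of Bárány et al. (2015).

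**Example 1.** The rule $\mathit{Friend}(x,y)\wedge\mathit{Smokes}(x)\to\mathit{Smokes}(y)$ is guarded. So are class hierarchies, mutual exclusions, domain and range axioms, and negations of UCQs. Any rule becomes guarded when it is made soft by a fresh body atom on all its variables. Since a predicate can be replaced by its complement, our results also cover all universal sentences in which each predicate occurs with one polarity. Transitivity is not guarded.

## 3. From Counts to Gradients

An $(\epsilon,\delta)$-approximation of $y$ satisfies $|\hat y-y|\le\epsilon|y|$ with probability at least $1-\delta$. We study three problems.

- The **count**: $(\epsilon,\delta)$-approximate $\mathrm{WMC}(\phi;w)$.
- The **derivative**: $(\epsilon,\delta)$-approximate $\partial\,\mathrm{WMC}(\phi;w)/\partial w(t)$. This is the problem of Maene et al. (2024).
- The **loss gradient**: given $\mathrm{WMC}(\phi;w)>0$ and $0<w(t)<1$, estimate
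$$\frac{\partial\ln \mathrm{WMC}(\phi;w)}{\partial\theta_t}=\Pr(t\mid\phi)-w(t)$$
to additive error $\epsilon$ with probability $1-\delta$, where $\theta_t$ is the logit of $w(t)$. Log-likelihood training backpropagates this quantity.

A problem is *tractable* if it can be solved in time polynomial in the instance, $1/\epsilon$ and $\log(1/\delta)$. The problem #BIS asks for an $(\epsilon,\delta)$-approximation of the number of independent sets of a bipartite graph (Dyer et al., 2004). A problem is *#BIS-hard* if #BIS is tractable with an oracle for it. Although #BIS has a subexponential algorithm (Liu & Yin, 2026), it is conjectured to be intractable.

**Theorem 3.1.** *Let $\phi$ be a property that can be checked in polynomial time.*

1. *On instances with positive count, the count and the loss gradient reduce to each other.*
2. *The count reduces to the derivative.*
3. *If $\phi$ is the negation of a UCQ, the derivative reduces to the count.*

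*Proof.* (1) The marginal $\Pr(t\mid\phi)$ is $w(t)$ times a ratio of two counts. Conversely, pin the unpinned atoms one at a time, each to a value whose estimated marginal is at least $1/2$. The count is the probability of the resulting world divided by the product of these marginals (Jerrum et al., 1986).

(2) The count is affine in each weight. Move the weights one at a time to 0 or 1, in a direction that does not increase the count. An approximate derivative has the correct sign and gives the decrease up to relative error $\epsilon$. The count is the sum of these nonnegative decreases and the truth value of $\phi$ in the final world.

(3) The negated derivative is the probability that $A\setminus\{t\}$ satisfies $\phi$ and $A\cup\{t\}$ does not. This event is a union of polynomially many events, one for each ground rule body containing $t$, which say that $A\setminus\{t\}$ satisfies $\phi$ and contains the rest of that body. Each can be approximately counted, and hence sampled, by pinning atoms. The estimator of Karp et al. (1989) then approximates their union. ∎

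We can now state the main results. Liftability is defined in Section 4.

**Theorem 3.2 (Dichotomy for constraints).** *It is decidable whether a guarded sentence is liftable. If it is, its count and loss gradient are tractable. If it is not, its count, loss gradient and derivative are all #BIS-hard.*

*Proof.* Follows from Lemma 4.4 and Theorems 3.1, 4.5 and 5.1. ∎

Training a program with cross-entropy needs the loss gradient of $Q$ on positive examples and that of $\neg Q$ on negative ones.

**Theorem 3.3 (Dichotomy for programs).** *If a program $Q$ is equivalent to a UCQ whose negation is liftable, then the derivative of $Q$ and the loss gradients of $Q$ and $\neg Q$ are tractable. Otherwise, the derivative of $Q$ and the loss gradient of $\neg Q$ are #BIS-hard.*

*Proof.* The derivatives of $Q$ and $\neg Q$ differ only in sign, and the count of a UCQ is tractable (Karp et al., 1989). Now apply Theorems 3.1, 3.2 and 5.2. ∎

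## 4. The Tractability of Lifting

### 4.1. Theories and States

Let $S$ be a finite set of objects. If $A|S=B|S$, the *gluing* $A\oplus_S B$ is the union of $A$ and $B$ after renaming their objects outside $S$ apart.

**Definition 4.1.** A *theory* is a set $K$ of worlds, called *models*, over a set $X$ of atoms. Both sets are closed under permutations of the objects, and the following hold for some $k$.

- *Locality:* $A\in K$ if and only if $A|D\in K$ for all $|D|\le k$.
- *Cloning:* if $A\in K$, then $A\oplus_S A\in K$ for every $S$.

The *rank* of $K$ is the largest size of a support in $X$. We take $k$ to be at least 2 and at least the rank.

The models of a guarded sentence form a theory. Locality holds because each rule has boundedly many variables, all occurring in its body. For cloning, suppose $A\oplus_S A$ violates a ground rule. Each non-global head atom lies in the same copy of $A$ as its guard. So merging the two copies keeps the body true and the head false, and $A$ violates the rule as well.

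Write $P\preceq P'$ if $P|S=P'|S$ and, for every $B$,
$$P'\oplus_S B\in K\;\Longrightarrow\; P\oplus_S B\in K.$$
Two worlds are *equivalent* if each is below the other. The *states at $S$* are representatives of the maximal equivalence classes of models. A world $P$ is *compatible* with a state $W$ if $P|S=W|S$ and $P\oplus_S W\in K$.

**Lemma 4.2.** *There are finitely many states at $S$, and they have the following properties.*

1. *Every model is compatible with some state. Two states are compatible if and only if they are equal.*
2. *If $P_1,\dots,P_d$ are compatible with a state, then so is $P_1\oplus_S\dots\oplus_S P_d$.*
3. *A model that is compatible with only one state is equivalent to it.*

*Proof.* See Appendix A.1.

### 4.2. Liftable Theories

We decompose a theory by alternating unions and products.

For each state $W$ at $\emptyset$, the *case* $K_W$ consists of the worlds without global atoms whose union with a disjoint copy of $W$ is in $K$. By Lemma 4.2,
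$$K=\bigcup_W\ \{(W|\emptyset)\cup A: A\in K_W\}.\tag{1}$$
The terms of this union may overlap.

A family of worlds *splits along* a set $Y$ of atoms if, with $A$ and $B$, it contains $(A\cap Y)\cup(B\setminus Y)$. In other words, it is a Cartesian product. Now fix a case and a set $D$ of $k$ objects. Two non-global atoms supported in $D$ are *linked on $D$* if the models of the case supported in $D$ do not split along any set that contains just one of the two. The *blocks* of the case are the connected components of the graph of all links.

A *root* of a block is an object that occurs in all its atoms. Suppose every block has a root. Fix an object $c$ and regard it as a new constant. The *child* of the case consists of its models that use only atoms from blocks with root $c$. It has smaller rank than $K$.

**Definition 4.3.** A theory is *liftable* if it has rank 0, or if in each of its cases every block has a root and the child is liftable.

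**Lemma 4.4.** *Cases and children are theories. Every case contains the empty world, is closed under disjoint unions, and splits along every union of blocks. Liftability of guarded sentences is decidable.*

*Proof.* See Appendix A.2.

**Example 2.** For $\mathit{Rides}(x,y)\to\mathit{Person}(x)$, each block consists of one atom $\mathit{Person}(a)$ and all atoms $\mathit{Rides}(a,b)$. It has root $a$, and the rule is liftable. Adding $\mathit{Rides}(x,y)\to\mathit{Vehicle}(y)$ merges all atoms into one block without a root.

**Example 3.** Consider $R(z,x)\wedge E(z,x,y)\wedge E(z,x',y')\wedge T(z,y')\to\bot$. Its blocks are rooted at $z$. Each case of the child forbids either all matching $R$–$E$ pairs or all matching $E$–$T$ pairs, so the sentence is liftable. Its exact count is #P-hard (Dalvi & Suciu, 2012).

### 4.3. Tractability from Lifting

**Theorem 4.5.** *For a liftable theory $K$ and $\eta\in(0,1]$, one can draw a number $\hat Z\ge0$ and a world $M$, in expected time polynomial in the instance and $1/\eta$, such that for all $A$*
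$$\mathbb E[\hat Z\,\mathbf 1(M=A)]=\Pr(A)\,\mathbf 1(A\in K),\qquad \mathbb E[\hat Z^2]\le(1+\eta)\,\mathrm{WMC}(K;w)^2.$$
*In particular, the count is tractable.*

*Proof.* See Appendix A.3.

For $0<w(t)<1$, multiplying the WeightME score by $\hat Z$ gives an unbiased estimator of the derivative:
$$\frac{\partial\,\mathrm{WMC}(K;w)}{\partial w(t)}=\mathbb E\left[\hat Z\left(\frac{\mathbf 1(t\in M)}{w(t)}-\frac{\mathbf 1(t\notin M)}{1-w(t)}\right)\right].$$

## 5. The Intractability of Everything Else

### 5.1. Hardness from Rootless Blocks

**Theorem 5.1.** *The count of a theory that is not liftable is #BIS-hard, even on instances with positive count.*

*Proof.* We unroll a block without a root into a long *wire* that couples the states at its two ends. We then represent the states as the vertices of a polyhedron, so that weights can select the two endpoints of any bounded edge. As the graph of the polyhedron is connected, some selectable pairs of states are coupled. These pairs encode whether a vertex belongs to an independent set. The details are in Appendix A.4.

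We should not expect NP-hardness here. The count of the smokers rule in Example 1 is a ferromagnetic Ising partition function with local fields, and approximating those is equivalent to #BIS (Goldberg & Jerrum, 2007).

### 5.2. Hardness from Recursion

**Theorem 5.2.** *Let $Q$ be any property that is preserved by homomorphisms and is not equivalent to a UCQ. Then the count of $\neg Q$ is #BIS-hard, even on instances with positive count.*

*Proof.* See Appendix A.5.

Three consequences stand out, assuming #BIS is intractable.

1. **Lifting is complete.** For guarded constraints, no sampler, relaxation or neural approximation has polynomial-time guarantees beyond the class covered by Theorem 4.5.
2. **Learning is harder than inference.** The program $q\leftarrow R(x),E(x,y),T(y)$ grounds to a DNF, so its count is tractable. Its derivative is not.
3. **Essential recursion is always hard.** Recursive programs can have tractable counts, as reachability does (Feng et al., 2026). None has a tractable derivative unless it is equivalent to a non-recursive program.

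## 6. Unguarded Sentences

A guard lets the weights switch an interaction off. Without guards this may be impossible. For example, the rules
$$R(x)\wedge\neg R(y)\to E(x,y),\qquad \neg R(x)\wedge R(y)\to\neg E(x,y)$$
couple $R(x)$ and $R(y)$ positively for every weight of $E(x,y)$. Sufficiently strong couplings of this kind make a problem *easy*. We can make their strength depend on an arbitrary polynomial.

**Theorem 6.1.** *Let $p(n_0,\dots,n_q)$ be an integer polynomial. Let $g(n)$ be the largest $n_0$ among its zeros in $\{0,\dots,n\}^{q+1}$, or 0 if there are none. From $p$ one can compute an equality-free universal sentence with the following properties.*

1. *Its count on $n$ objects can be deterministically approximated in time $n^{O(g(n)+1)}$ times a polynomial in the instance and $1/\epsilon$.*
2. *For large $n$, the independence number of any graph on $g(n)$ vertices can be computed in time polynomial in $n$ from a factor-2 approximation of one positive count on $n$ objects.*

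**Corollary 6.2.**

1. *Unless RP = NP, it is undecidable whether an equality-free universal sentence has a tractable loss gradient.*
2. *Suppose that, for some $\beta>0$, the independence number of $m$-vertex graphs cannot be computed in randomized time $2^{O(m^\beta)}$. Then some such sentence has a loss gradient that is intractable but can be approximated in quasi-polynomial time.*

*Proof.* See Appendix A.6 for both results.

The sentence in the second part is not #BIS-hard unless #BIS has a quasi-polynomial algorithm.

## 7. Related work

Dalvi & Suciu (2012) classified the *exact* counts of UCQs, and our roots correspond to their separator variables. Gribkoff et al. (2014) extended this to a two-variable fragment with negation. They also proved undecidability for full first-order logic, using finite satisfiability, which is decidable for the sentences of Corollary 6.2. These dichotomies obtain hardness by interpolation, which does not preserve approximations. We do borrow from this line of work the connection between vanishing minors and factorizations of multilinear polynomials (Kenig & Suciu, 2021, Lemma 1.2).

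Amarilli & Ceylan (2022) proved exact #P-hardness for homomorphism-closed queries of arity two that are not UCQs. The first half of our proof of Theorem 5.2 adapts their dissociation argument, and the second half makes it apply in every arity. Amarilli et al. (2023) study approximations of the probability that a graph query *holds*. Feng et al. (2026) proved Theorem 5.2 in the special case of reachability.

Approximation dichotomies are known for weighted Boolean constraint languages (Bulatov et al., 2013) and graph homomorphisms (Galanis et al., 2016). The latter also uses gadgets to select dominant configurations. In those settings the input decides where constraints apply, whereas a first-order rule applies wherever it matches.

Theorem 4.5 combines the union estimator of Karp et al. (1989) with nested properly weighted samples (Naesseth et al., 2015). Our decomposition yields a DNNF circuit, so the general scheme of Meel & de Colnet (2024) could also be applied to it.

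## 8. Limitations

Our hardness results are worst-case. They allow every predicate to be probabilistic, and use weights that are pinned or exponentially close to 0 or 1. Restricted weights may be easier. They imply intractability only if #BIS is intractable.

We do not classify programs with negation, sentences with equality or existential quantifiers, or unguarded fragments such as all Horn sentences. We do not claim that the criterion is decidable for recursive programs. The exponent in our estimator's running time grows with the arity, and we have not evaluated it empirically.

## 9. Conclusion

For positive programs and guarded constraints, gradients can be approximated when the knowledge decomposes recursively into overlapping cases and independent blocks. In all other cases, the task is #BIS-hard. No decidable classification covers all universal sentences unless RP = NP. A natural next step is to classify knowledge in which some predicates are always observed.

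## A. Proofs

By locality, every restriction $A|D$ of a model is a model. We use this freely.

### A.1. Lemma 4.2

Write $\oplus$ for $\oplus_S$. The *profile* of $P$ is the set of worlds $P|(S\cup D)$ with $|D|\le k$, up to renamings that fix $S$. There are finitely many profiles, and by locality, worlds with the same profile are equivalent. So there are finitely many states, and every model lies below one.

We claim that $P$ is compatible with a state $W$ if and only if $P\preceq W$. If $P\preceq W$, then $W\oplus W\in K$ gives $P\oplus W\in K$. Conversely, $P\oplus W$ lies above both $P$ and $W$. If it is a model, maximality gives $P\preceq P\oplus W\preceq W$. This proves the claim and (1).

For (2), cloning and restriction show that $d+1$ glued copies of $W$ form a model. Replace $d$ of them, one at a time, by the worlds $P_i\preceq W$.

For (3), let $W$ be the only state compatible with $P$, so $P\preceq W$. If $P\oplus B$ is a model, it is compatible with some state. That state is compatible with $P$, so it is $W$. Hence $W\oplus B\in K$, and $W\preceq P$. ∎

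### A.2. Lemma 4.4

A case inherits locality from $K$. It inherits cloning at $S$ from cloning in $K$ at the union of $S$ and the objects of $W$. A child inherits both properties by adding $c$ to $D$ and to $S$. The empty world is in $K_W$ because $W\in K$, and closure under disjoint unions is Lemma 4.2(2).

The sets along which a family splits are closed under complement and intersection. So, for $|D|=k$, the models of the case supported in $D$ split along every union of blocks. By locality, the whole case does too.

For decidability, restricting a world to $S$ and one witness $D$ for each member of its profile preserves the profile. Hence every profile occurs in a world of computably bounded size, and testing these worlds determines $\preceq$ and the states. Membership in each case is then decidable.

Up to renaming, there are finitely many types of pairs and triples of atoms. The link relation is a computable union of pair types. Its transitive closure is found by composing types until nothing changes. This determines the roots and the child, and the recursion ends because the rank decreases. ∎

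### A.3. Theorem 4.5

We use induction on the rank. In rank 0 there are constantly many atoms, so we count and sample exactly.

Otherwise, consider one of the $q$ terms of (1). Assign each block that meets the instance to one of its roots, and let $X_c$ be the atoms of the instance assigned to $c$. By Lemma 4.4, on this instance the case is the product over $c$ of the families $\{A\subseteq X_c:A\in K_W\}$. Each factor is an instance of the child, with the atoms outside $X_c$ pinned to 0.

Draw independent pairs for these at most $n$ factors, with parameter $1/(2n)$. Multiply their numbers with the probability that the global atoms equal $W|\emptyset$, and take the union of their worlds with $W|\emptyset$. The resulting pair satisfies the first identity for this term of (1). Its second moment is at most
$$\left(1+\tfrac1{2n}\right)^n\mathrm{WMC}(K;w)^2\le2\,\mathrm{WMC}(K;w)^2.$$

Make $T=\lceil2q/\eta\rceil$ independent draws for each term, and divide their numbers by $T$. Set a number to zero if its world belongs to an earlier term, which locality lets us test in polynomial time. Let $\hat Z$ be the sum of all numbers, and pick $M$ in proportion to them (arbitrarily if $\hat Z=0$).

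Every model is credited to exactly one term, which gives the first identity. By independence, $\mathrm{Var}\,\hat Z\le(2q/T)\,\mathrm{WMC}(K;w)^2$, which gives the bound on the second moment. The recursion has constant depth and polynomial branching. Taking $\eta=\epsilon^2/10$ and a median of independent runs gives an $(\epsilon,\delta)$-approximation. ∎

### A.4. Theorem 5.1

An instance of a case becomes an instance of its theory by pinning a disjoint copy of $W$ to 1 and all other new atoms to 0. An instance of a child becomes an instance of its case by pinning all other atoms to 0. Both steps preserve the count.

We may therefore assume that $K$ is a case with a rootless block. So $K$ has no global atoms, contains $\emptyset$, and is closed under disjoint unions.

**Step 1: the wire.** Take an atom $t_0$ of the rootless block. Each of its objects is missing from some other atom of the block. Hence there is a closed walk $t_0,t_1,\dots,t_m=t_0$ with $\bigcap_i s(t_i)=\emptyset$, in which $t_{i-1}$ and $t_i$ are linked on a set $D_i$.

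Traverse this walk $k$ times. For each step take a fresh copy of its set $D_i$, called a *bag*, and glue consecutive bags along the support of the atom between them. Let $S_j$ be the copy of $s(t_0)$ reached after $j$ rounds, for $0\le j\le k$. No object survives a whole round, so these sets are disjoint. Put $S=S_0$ and $S'=S_k$.

The *wire atoms* are the atoms supported in a bag. They are *inner* unless they are supported in $S$ or in $S'$. Call two objects adjacent if they occur in a common wire atom. Every path from $S$ to $S'$ meets every $S_j$, so it has more than $k$ objects.

**Step 2: the wire couples its ends.** Let $\sigma$ and $\tau$ be states at $S$ and $S'$, with their other objects fresh. Let $\mathcal E(\sigma,\tau)$ be the family of sets $B$ of inner atoms with $\sigma\cup B\cup\tau\in K$, and define
$$Z(\sigma,\tau)=\sum_{B\in\mathcal E(\sigma,\tau)}\prod_{t\in B}\lambda_t.$$
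These polynomials are multilinear. They have constant term 1, since $K$ is closed under disjoint unions.

Suppose all $2\times2$ minors of the matrix $Z$ vanish. By unique factorization, $Z(\sigma,\tau)=f_\sigma g_\tau$ for some polynomials $f_\sigma,g_\tau$. By multilinearity, no variable occurs in both an $f_\sigma$ and a $g_\tau$. Thus $\mathcal E(\sigma,\tau)=\mathcal E_\sigma\times\mathcal E'_\tau$ for one fixed partition of the inner atoms.

Any model on the wire atoms can be extended by a compatible state at $S$ and then by one at $S'$. So these models form the family
$$\bigcup_{\sigma,\tau}\{\sigma|S\}\times\mathcal E(\sigma,\tau)\times\{\tau|S'\}
=\Big(\bigcup_\sigma\{\sigma|S\}\times\mathcal E_\sigma\Big)\times\Big(\bigcup_\tau\mathcal E'_\tau\times\{\tau|S'\}\Big).$$
This splitting separates the first and last atoms of the unrolled walk, and hence two consecutive ones. It restricts to a splitting of the models supported in their bag, which contradicts their link.

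So some minor is a nonzero polynomial. Fix positive rationals $\lambda_t$ at which it is nonzero. Then $Z$ is a matrix of rank at least 2 with all entries at least 1.

**Step 3: selecting two states.** Rename the $q$ states $\rho$ at $S$ apart outside $S$, and let $D_\rho$ consist of $S$ and the objects of $\rho$. The *vertex gadget* consists of the atoms supported in some $D_\rho$. For a world $P$ on these atoms, define $d(P)\in\mathbb N^q$ by
$$d_\rho(P)=\big|(P|D_\rho)\,\triangle\,\rho\big|.$$

Let $v_\rho(\sigma)$ be the minimum of $|A\triangle\rho|$ over worlds $A$ supported in $D_\rho$ and compatible with $\sigma$. Such worlds exist, for instance $\sigma|S$. Every $P$ compatible with $\sigma$ has $d(P)\ge v(\sigma)$ coordinatewise, and by Lemma 4.2(2) one of them attains equality. By Lemma 4.2(1),
$$v_\sigma(\sigma)=0,\qquad v_\sigma(\sigma')\ge1\quad\text{for }\sigma'\ne\sigma.$$

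So a positive vector close to the $\sigma$-th unit vector is minimized, among these points, only at $v(\sigma)$. Hence the points $v(\sigma)$ are distinct and are exactly the vertices of the polyhedron
$$\mathrm{conv}\{v(\sigma)\}_\sigma+\mathbb R^q_{\ge0}.$$

Call two states *neighbors* if a bounded edge joins their vertices, and do the same at $S'$. The vertices and bounded edges of a pointed polyhedron form a connected graph. If all minors of $Z$ on neighboring rows and neighboring columns vanished, all rows would therefore be proportional. So there are neighbors $\sigma_0,\sigma_1$ and neighbors $\tau_0,\tau_1$ with
$$Z(\sigma_i,\tau_j)=z\,a^ib^j\gamma^{ij}\qquad(i,j\in\{0,1\}),$$
where $z\ge1$ and $a,b,\gamma>0$ are rational and $\gamma\ne1$. By exchanging $\tau_0$ and $\tau_1$ we may assume $\gamma<1$.

The edge between $v(\sigma_0)$ and $v(\sigma_1)$ is the set of minimizers of some integer vector $\alpha$, with minimum value $\mu$. As the edge is bounded, $\alpha$ is strictly positive. Every model $P$ on the gadget has $\alpha\cdot d(P)\ge\mu$. Call $P$ *optimal* if equality holds.

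If an optimal $P$ is compatible with $\sigma$, then $\sigma\in\{\sigma_0,\sigma_1\}$ and $d(P)=v(\sigma)$. So $\sigma$ is unique, and $P$ is equivalent to it by Lemma 4.2(3). Let $c_i\ge1$ be the number of optimal models equivalent to $\sigma_i$. The gadget at $S'$ is treated in the same way.

**Step 4: the reduction.** Let $G$ be a bipartite graph. Give each left vertex a copy of $S$ with its gadget, and each right vertex a copy of $S'$ with its gadget. Call these copies of $S$ and $S'$ *terminals*. For each edge, join its terminals by $N$ otherwise disjoint wires. Pin all other atoms to 0.

Suppose each gadget carries an optimal model, equivalent to a state $\sigma_u$ at a left vertex $u$ and to $\tau_v$ at a right vertex $v$. We claim that the whole world $A$ is a model if and only if the inner part of every wire between $u$ and $v$ lies in $\mathcal E(\sigma_u,\tau_v)$.

For necessity, restrict $A$ to one wire and its two gadgets, and replace the gadgets by their equivalent states.

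For sufficiency, suppose $D$ is minimal with $A|D\notin K$. Then $|D|\le k$, and $A|D$ is connected because $K$ is closed under disjoint unions. By Step 1, $D$ meets at most one terminal. It thus lies within the gadget of a single vertex and the wires at that vertex, without their far terminals. The restriction of $A$ to each of these pieces is compatible with the state of the vertex. Their gluing is a model by Lemma 4.2(2), a contradiction.

Now give an inner atom weight $\lambda_t$ if true and 1 if false. Give a world $P$ on the gadget of a left vertex $u$ the weight
$$\xi^{\,\alpha\cdot d(P)-\mu}\;\beta_u^{\,d_{\sigma_0}(P)},$$
where $0<\xi<1$ and $\beta_u>0$, and proceed likewise on the right. Each $d_\rho$ is a sum of indicators of literals. So these weights factor over atoms, and normalizing them to probabilities changes the count by a known factor.

By the claim, the models with optimal gadgets have total weight
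$$C\sum_{I\subseteq V(G)}\gamma^{Ne(I)}\prod_{u\in I}F_u,\qquad F_u=\frac{c_1}{c_0}\,a^{N\deg u}\,\beta_u^{\,v_{\sigma_0}(\sigma_1)},$$
with the analogous $F_v$ on the right. Here $C\ge1$ is known and $e(I)$ counts the edges inside $I$.

Choose $N=O(|V(G)|+\log(1/\epsilon))$ with $2^{|V(G)|}\gamma^N\le\epsilon$. Since $v_{\sigma_0}(\sigma_1)\ge1$, we can find rationals $\beta_u$ of polynomial length with $|F_u-1|\le\epsilon/|V(G)|$. The displayed quantity is then $C(1\pm O(\epsilon))$ times the number of independent sets of $G$.

All other models have total weight at most $\xi2^\ell$, where $\ell$ is polynomial and independent of $\xi$. Taking $\xi=\epsilon2^{-\ell}$ completes the reduction. ∎

### A.5. Theorem 5.2

Let $F$ be a world and let $U,V$ be disjoint sets of objects. Let $L$, $R$ and $E$ be the atoms of $F$ that meet only $U$, only $V$, and both, respectively. The *dissociation* $F'$ replaces $E$ by two copies: one with $V$ renamed to fresh objects, and one with $U$ renamed to fresh objects. Call $(F,U,V)$ *tight* if $F\models Q$ and $F'\not\models Q$.

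**Part 1: a tight triple gives hardness.** This part follows Amarilli & Ceylan (2022). Choose a tight triple that minimizes $|E|$, and subject to that $|L|+|R|$. None of the three sets is empty, since otherwise $F\to F'$. Fix one *marked* atom in each.

A bipartite graph defines a world as follows. Start from $F'$. Add a fresh copy of $U$ and $L$ for each left vertex, a fresh copy of $V$ and $R$ for each right vertex, and the corresponding copy of $E$ for each edge. The objects of $F$ outside $U\cup V$ are shared. Each vertex and edge is either *full* or *light*, and a light one omits its marked atom.

Call the graph *good* if its world violates $Q$. A graph is good if it has a side-preserving homomorphism to a good graph that sends full vertices and edges to full ones. Let $\Pi_j$ be the path with $2j+1$ full edges, full endpoints and light inner vertices. The path $\Pi_0$ is not good, as its world contains a copy of $F$.

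*Case 1: some $\Pi_j$ is good.* Take the least such $j\ge1$. Given a bipartite graph $G$, replace each edge by a path of $2j-1$ full edges with light inner vertices. Give the marked atom of each original vertex weight $1/2$, and pin everything else.

If two adjacent vertices of $G$ are full, the graph contains $\Pi_{j-1}$ and is not good. Otherwise it maps to $\Pi_j$, whose vertices we number $0,\dots,2j+1$. Indeed, send full and light left vertices of $G$ to $0$ and $2$, and full and light right vertices to $2j+1$ and $2j-1$. The images of adjacent vertices are joined by walks of length $2j-1$. So the count of $\neg Q$ is $2^{-|V(G)|}$ times the number of independent sets of $G$.

*Case 2: no $\Pi_j$ is good.* Consider the 4-cycle with left vertices $a$ (full) and $a'$ (light), right vertices $b$ (light) and $b'$ (full), full edges $ab,a'b'$, and light edges $ab',a'b$. We show that it is good.

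Suppose its world satisfies $Q$. By minimality of $|E|$, dissociating the two light edges preserves $Q$, and the new copies fold onto the full edges. By minimality of $|L|+|R|$, dissociating the two remaining edges also preserves $Q$. The result maps to $F'$, a contradiction.

Now take any bipartite graph whose only full vertices are $s$ on the left and $t$ on the right. If full edges connect $s$ to $t$, the graph contains some $\Pi_j$ and is not good. Otherwise, send the vertices reachable from $s$ by full edges to $a,b$ and the others to $a',b'$. This maps the graph to the 4-cycle, so it is good. By weighting the marked atoms of the edges, the count of $\neg Q$ thus gives the probability that independent edge failures disconnect $s$ from $t$.

That problem is #BIS-hard by a minimum-cut construction in the style of Provan & Ball (1983). Let $G$ be bipartite with $m$ edges and no isolated vertices. For each edge $uv$, with $u$ on the left, create a path $s,u,v,t$ with its own three edges, each failing with probability $\xi$.

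Every cut has at least $m$ edges. It has exactly $m$ if and only if no edge $uv$ has $v$ on the side of $s$ and $u$ on the side of $t$. So minimum cuts correspond bijectively to the $i(G)$ independent sets of $G$. The probability of disconnection is $\xi^m(1-\xi)^{2m}i(G)$ plus at most $2^{3m}\xi^{m+1}$, and $\xi=\epsilon2^{-4m}$ suffices. To make the graph simple and bipartite with $s$ and $t$ on opposite sides, subdivide each edge and move $t$ to a new pendant vertex. The added edges never fail.

**Part 2: without a tight triple, $Q$ is a UCQ.** Now every dissociation preserves $Q$. Let $B$ be a world and $Y$ a finite set of objects. For $x\in Y$, the *star* $B_x$ consists of the atoms of $B$ that contain $x$, with all objects of $Y$ replaced by copies private to this star. Its *center* is its copy of $x$. Let $B^Y$ be the union of these stars and the atoms of $B$ that avoid $Y$. Clearly $B^Y\to B$.

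We show by induction on $|Y|$ that $B\models Q$ implies $B^Y\models Q$. To add an object $c$ to $Y$, start from $B^Y$. For each $x\in Y$ in turn, dissociate $\{c\}$ from the private objects of $B_x$. This gives $B_x$ a private copy of $c$. It also creates fresh copies of objects of $Y$, which occur only in atoms containing $c$. Sending $c$ and these fresh objects to their counterparts in the star of $c$ is a homomorphism to $B^{Y\cup\{c\}}$, which completes the induction.

Given $A\models Q$, apply this with $Y$ the set of all objects of $A$. Then apply it for each star in turn, with $Y$ its private objects other than the center, and continue with the new stars. Each atom of a star at depth $j$ contains $j$ centers, so the depth is at most the maximum arity $r$.

We end with a world $A^*\models Q$ such that $A^*\to A$. Its objects are centers and form a forest of depth at most $r$, and the support of each atom lies on a path from a root. Working up from the leaves, keep only one of any sibling subtrees that are isomorphic, with their atoms, over their ancestors. This yields a homomorphically equivalent world whose size is bounded in terms of the vocabulary (cf. Nešetřil & Ossona de Mendez, 2006).

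So $A\models Q$ if and only if one of finitely many worlds maps to $A$. That is, $Q$ is a UCQ. ∎

### A.6. Theorem 6.1 and Corollary 6.2

Logarithms are in base 2. We use unary predicates $R,C_0,\dots,C_q$ and call their $\nu=(q+2)n$ atoms *spins*. Let $n_i$ be the number of true $C_i$-atoms. Each of the following two gadgets constrains fresh atoms, given spins $r,r'$ and a conjunction $L$ of spins. For now, all weights lie in $(0,1)$.

**Attractors.** An attractor has one fresh atom $f$ and the rules $r\wedge\neg r'\to f$ and $f\wedge r'\to r\wedge L$. The log-probability that they hold is
$$-ar-br'+(a+bL)\,rr',\qquad a=-\log w(f),\quad b=-\log(1-w(f)).$$
Here $a+b\ge2$, with equality at $w(f)=1/2$, and $a$ can be made arbitrarily small.

**Repellers.** Take a group of $m$ fresh atoms. Require that at most two are true, that none is true only if $r\wedge L$, and that two are true only if $r'\wedge L$. If $e_j$ is the probability that exactly $j$ are true, the log-probability of this requirement is
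$$\log(e_1+e_0\,rL+e_2\,r'L)=\log e_1+u\,rL+u'\,r'L-\gamma\,rr'L,$$
where $u,u'\ge0$ and
$$2^\gamma=1+\frac{e_0e_2}{e_1(e_0+e_1+e_2)}\le1+\frac1{\kappa(\kappa+2)},\qquad\kappa=\sqrt{\frac{2m}{m-1}}.$$

The bound follows from Newton's inequality $e_1\ge\kappa\sqrt{e_0e_2}$ and from $e_0+e_2\ge2\sqrt{e_0e_2}$. It is attained by equal weights with $e_0=e_2$. Its value is $9/8$ for $m=2$ and $2/\sqrt3$ for $m=3$.

A repeller consists of two groups with $m=2$ and eight with $m=3$. Since $(9/8)^2(2/\sqrt3)^8=4$, its total $\gamma$ lies in $(0,2]$. Rational weights of polynomial length bring it exponentially close to either end.

**The sentence.** Expand
$$J(x,y)=2p(n_0,\dots,n_q)^2+1-2C_0(x)C_0(y)=\sum_j\pm\sum_{\bar z}L_j(x,y,\bar z),$$
where each $L_j$ is a possibly empty conjunction of $C_i$-atoms, terms may repeat, and each tuple $\bar z$ has length at most some constant $d$.

For each positive term, include an attractor on $(R(x),R(y),L_j)$. For each negative term, include a repeller on the same arguments. The fresh predicates take the arguments $x,y,\bar z$ and two dummy variables. Finally, for each pair of unary predicates $(U,V)\ne(R,R)$, include an attractor on $(U(x),V(y),\top)$ with $d+5$ dummy variables. All variables are universally quantified.

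Summing out the fresh atoms writes the count as $\sum_\sigma F(\sigma)$, where $\sigma$ ranges over sets of true spins and $F$ is computable in polynomial time. We bound the mixed second difference of $\log F$ in two distinct spins.

- For $R(x)$ and $R(y)$, each attractor contributes at least $2L_j$ and each repeller at least $-2L_j$. Over both orders and all dummy values, the total is at least $4n^2J(x,y)$.
- For any other pair, the final attractors contribute at least $2n^{d+5}$. The only negative contributions come from the $O(n^{d+4})$ repellers, and each is at least $-2$. The total is at least $n^2$ for large $n$.

**The algorithm.** The count is either zero or at least the inverse of the product of the weights' denominators. So we may move pinned weights into $(0,1)$ by an exponentially small amount. If $n$ is small or $\epsilon<2^{-\nu}$, we sum over all $\sigma$.

Otherwise, partition the assignments to the spins into $n^{O(g(n)+1)}$ subcubes of two kinds:

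- $C_0$ is a specified set of at most $g(n)$ objects, and $R$ is specified on this set.
- The first $g(n)+1$ members of $C_0$, in a fixed order of the objects, are specified.

For free spins $R(x),R(y)$, the first kind has $C_0(x)C_0(y)=0$, and the second has $p\ne0$. In both, $J(x,y)\ge1$. So all mixed second differences within a subcube are at least $n^2$, and incomparable $\sigma,\tau$ in it satisfy
$$F(\sigma)F(\tau)\le2^{-n^2}F(\sigma\cap\tau)F(\sigma\cup\tau).$$
Hence the points with $F>2^{-n^2/2}\max F$ form a chain, which has at most $\nu+1$ elements.

The integer function $\lfloor\log F\rfloor$ is still supermodular on the subcube. It can therefore be maximized in polynomial time, also after fixing further spins (Schrijver, 2000). Branching on spins lists all points where it is within $n^2/3$ of its maximum. These points lie on the chain, so the listing takes polynomial time. The others carry at most a fraction $2^{\nu+1-n^2/3}\le\epsilon/2$ of the mass. This proves part 1.

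**The reduction.** Find a zero of $p$ with $n_0=g(n)$ by exhaustive search. Pin each $C_i$ to a set of the corresponding size, pin $R$ to false outside $C_0$, and identify $C_0$ with the vertices of the given graph $G$. Then $J(x,y)=-1$ on $C_0$, and $\log F$ is quadratic in the free spins.

Set $a\approx0$ in attractors with $L_j=0$, set $a+b=2$ in the other attractors, and set $\gamma\approx2$ in the repellers. Each $R(x)R(y)$ with $x\neq y$ now has a coefficient close to $-4n^2$. When $xy$ is not an edge, bring this coefficient close to 0 by setting $\gamma\approx0$ in the repellers of one of the two terms $-C_0(x)C_0(y)$.

The linear coefficients are logarithms of rationals of polynomial length, so the weights of $R$ can make them all equal to $n^2$. For every set $I$ of vertices, with $e(I)$ inner edges, we get
$$\log F(I)-\log F(\emptyset)=n^2\big(|I|-4e(I)\big)\pm1.$$
The maximum of $|I|-4e(I)$ is the independence number of $G$. There are at most $2^n$ sets $I$, so a factor-2 approximation of the count determines it. This proves part 2. ∎

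**The corollary.** For part 1, take $p$ independent of $n_0$. If $p$ has no zero in natural numbers, then $g=0$ and the count is tractable. Otherwise $g(n)=n$ for large $n$, and the count is NP-hard to approximate. Theorem 3.1 transfers both statements to the loss gradient. Whether $p$ has such a zero is undecidable (Davis, 1973).

For part 2, fix an integer $c>1/\beta$ and take
$$p(n_0,h,x,u)=(n_0-h^c)^2+\Big(x^2-\big((h+2)^2-1\big)(h+1)^2(u+1)^2-1\Big)^2.$$
For $a\ge2$, the natural solutions of $x^2-(a^2-1)y^2=1$ form a sequence $(x_j,y_j)_{j\ge0}$ with $a^j\le x_j\le(2a)^j$ and $y_j\equiv j\pmod{a-1}$, where $y_j=0$ exactly for $j=0$ (Davis, 1973).

With $a=h+2$, every zero of $p$ therefore has $x\ge2^h$, and every $h$ occurs in a zero with entries $2^{O(h\log h)}$. The first fact gives $g(n)\le(\log n)^c$, and hence a quasi-polynomial algorithm. By the second, after padding with isolated vertices, a tractable loss gradient would yield the independence number of $m$-vertex graphs in randomized time $2^{O(m^{1/c}\log m)}$. This contradicts the assumption. ∎
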